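# Contaminated label shift quantification with a calibrated predictor: a square-root barrier and a cube-root rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the proportions of $k$ classes under label shift from a canonically calibrated predictor, $n$ target observations with Huber contamination at rate $\varepsilon$, and $m$ clean source observations per class. For fixed $k$ and fixed class separation $\Delta\le 1/10$, we prove that the minimax $\ell_1$ risk is of order
$$n^{-1/2}+\varepsilon+\min\{\sqrt{\varepsilon},\,(\varepsilon/m)^{1/3}\}.$$
We also determine the dependence on $\Delta$ up to constants, and on $k$ up to a factor $\log k$. Without source data, Maximum Likelihood Label Shift is minimax, so the $\sqrt\varepsilon$ term in Lecestre's robustness bound cannot be improved by any estimator. With source data, a new estimator attains the cube-root rate. For any fixed $m$, however, every estimator that is uniformly consistent on clean data still has worst-case error at least of order $\sqrt\varepsilon$ as $n\to\infty$.

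## 1 Introduction

Predictors are often deployed without the data on which they were trained, on populations whose composition has changed and whose records are partly unreliable.

**Example.** A hospital receives a calibrated diagnostic model and wants to estimate the local prevalence of a disease. It has many unlabeled records, of which a fraction $\varepsilon$ is corrupted. It can also pay for $m$ verified records of each class. When $\varepsilon=0$ these are unnecessary, since the model alone gives a consistent estimate. How much do they help when $\varepsilon>0$?

Under label shift, the class-conditional distributions $Q_1,\dots,Q_k$ are shared by the source and target domains. Quantification is the estimation of the target label distribution $\beta^*$, an element of the simplex $\mathcal W_k$. Distribution matching methods (Lipton et al., 2018; Dussap et al., 2023) compare the target sample with a labeled source sample. Maximum Likelihood Label Shift, or MLLS (Saerens et al., 2002; Alexandari et al., 2020), needs only a predictor. It is consistent when the predictor is canonically calibrated and the proportions are identifiable (Garg et al., 2020).

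The closest work is that of Lecestre (2025), who proves that MLLS is robust. With the Bayes predictor, his Theorem 4.3 and Lemma 3.3 give
$$\|\hat\beta_{ML}-\beta^*\|_1\lesssim\frac1\Delta\Big(\sqrt{\frac{k\log(n/k)+\xi}{n}}+\sqrt\varepsilon\Big)\tag{1}$$
with probability at least $1-e^{-\xi}$, where $\Delta$ measures the separation of the classes. He obtains the same bound whether the $Q_j$ are known (his Setting A) or only the predictor is known (his Setting B).

Lower bounds for label shift have been proved in other models. Vaz et al. (2019) treat quantification and Maity et al. (2022) treat classification, both without contamination or a given calibrated predictor. Compton et al. (2026) obtain the squared Hellinger rate $k/n$, with no logarithm, for mixtures of known densities. The use of a small trusted sample alongside untrusted data is studied by Charikar et al. (2017). To our knowledge, no earlier work decides whether the $\sqrt\varepsilon$ in (1) is necessary in Setting B, or how many source observations are needed to improve it.

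We show that, for $\Delta\le1/10$, the minimax risk is
$$1\wedge\frac1\Delta\left(\sqrt{\frac kn}+\varepsilon+\min\Big\{\sqrt\varepsilon,\ \Big(\frac{\varepsilon}{m\Delta}\Big)^{1/3},\ \sqrt{\frac km}\Big\}\right),\tag{2}$$
up to universal constants and a factor $\log(ek)$ in the cube-root term. This has three consequences.

- In Setting B ($m=0$), only the logarithm can be removed from the rate in (1). We remove it for MLLS itself, which is therefore minimax.
- In Setting A ($m=\infty$), the optimal contamination term is $\varepsilon/\Delta$, while that of maximum likelihood remains $\sqrt\varepsilon/\Delta$.
- In between, the predictor and the source sample together can be polynomially better than either alone. With two classes, fixed $\Delta$, $m\asymp1/\varepsilon$ and large $n$, each alone gives $\varepsilon^{1/2}$, and together they give $\varepsilon^{2/3}$.

We also prove a trade-off between the risks with and without contamination, which implies a logarithmic cost for not knowing $\varepsilon$. Our deviation bounds allow adversarial replacement of observations, a case that Lecestre leaves open.

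## 2 Statistical framework

We write $\nu(\phi)$ for the integral of $\phi$ against a measure $\nu$, and $\|\nu\|$ for the total mass of $|\nu|$. The letters $c$ and $C$ denote positive universal constants.

Let the source label distribution $\alpha$ be known and have positive entries. Let $f$ be canonically calibrated, that is, $\mathbb P_s(Y=j\mid f)=f_j$ in the source domain. We summarize each covariate by its score $q\in\mathcal W_k$, where
$$q_j=\frac{f_j/\alpha_j}{\sum_l f_l/\alpha_l}.$$
From now on $Q_j$ is the law of the score in class $j$, and $\mu=Q_1+\dots+Q_k$. Calibration gives $Q_l(\phi)=\mathbb E_s[\alpha_l^{-1}f_l\,\phi(q)]$ for bounded $\phi$. Applying this to $x\mapsto x_j\phi(x)$ and summing over $l$, we obtain $Q_j(dx)=x_j\,\mu(dx)$.

**Definition 2.1.** For $0<\Delta\le1$, the model $\mathscr M_k(\Delta)$ is the set of positive measures $\mu$ on $\mathcal W_k$ such that $\mu(x_j)=1$ for all $j$ and
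$$\mu(|\langle v,x\rangle|)\ge\Delta\|v\|_1\quad\text{whenever } v_1+\dots+v_k=0.\tag{3}$$
We set $Q_j=x_j\cdot\mu$, $p_\beta(x)=\langle\beta,x\rangle$ and $P_\beta=p_\beta\cdot\mu=\sum_j\beta_jQ_j$.

The left side of (3) equals $\|\sum_jv_jQ_j\|$. The best constant in (3) is therefore the separation $\Delta^*(Q_1,\dots,Q_k)$ of Lecestre (2025, Lemma 3.3).

We observe $m$ independent draws $Z_{j,1},\dots,Z_{j,m}$ from each $Q_j$. Independently, we observe $X_1,\dots,X_n$ i.i.d. from $(1-\varepsilon)P_{\beta^*}+\varepsilon R$, where $\varepsilon\in[0,1]$ and $R$ is arbitrary. For an estimator with values in $\mathcal W_k$, let
$$\mathcal R_\varepsilon(\hat\beta)=\sup_{\mu\in\mathscr M_k(\Delta)}\ \sup_{\beta^*\in\mathcal W_k}\ \sup_R\ \mathbb E\|\hat\beta-\beta^*\|_1 .$$
This is nondecreasing in $\varepsilon$. Unless stated otherwise, estimators may depend on $\varepsilon$ and $\Delta$.

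Throughout, $k\ge2$ and $n\ge1$. We allow $m=0$, in which case fractions with denominator $m$ equal $+\infty$. We also allow $m=\infty$, meaning that $\mu$ is known. We abbreviate
$$\Gamma_\varepsilon(y)=\min\Big\{\sqrt\varepsilon,\ \Big(\frac{\varepsilon y}{m\Delta}\Big)^{1/3}\Big\},\qquad L_k=\log^3(ek),$$
$$\varphi(y)=1\wedge\frac1\Delta\Big(\sqrt{\frac kn}+\varepsilon+\min\Big\{\Gamma_\varepsilon(y),\sqrt{\frac km}\Big\}\Big).$$
Thus (2) is $\varphi(1)$.

## 3 Lower bounds

### 3.1 Preliminaries

We first describe the construction informally, for two classes and constant $\Delta$. Multiplying all class-conditional distributions by the same positive function does not change the Bayes predictor. This is the invariant density ratio shift discussed by Tasche (2017).

Suppose that the second class is absent from the target. Raising its weight to $\theta$ tilts the target distribution by a factor $1+O(\theta)$, and we cancel this by tilting both classes in the opposite direction. The second class then loses a mass of order $\theta$. We restore that mass on an atom of initial mass $\eta$ which only the second class visits.

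In the target, this atom has mass of order $\theta(\eta+\theta)$. It passes for contamination if $\theta\lesssim\sqrt\varepsilon$ and $\eta\asymp\varepsilon/\theta$. The source sample detects the change of the atom only if $m\theta^2/\eta\gtrsim1$, that is, if $m\theta^3\gtrsim\varepsilon$. These two conditions give the square root and the cube root.

### 3.2 Results

**Theorem 3.1.** If $\Delta\le1/10$, then for all $m\in\{0,1,\dots,\infty\}$ and $\varepsilon\in[0,1]$, every estimator satisfies $\mathcal R_\varepsilon(\hat\beta)\ge c\,\varphi(1)$.

See Appendix A.2 for the proof. Within each construction, all hypotheses live on a finite covariate space and share the same Bayes predictor. The bound therefore also holds for estimators that receive the raw covariates and the exact Bayes predictor. The same is true of the next theorem, which shows that high accuracy on clean data limits the use an estimator can make of its source sample.

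**Theorem 3.2.** Let $\Delta\le1/10$, $m<\infty$, $\varepsilon\in(0,1]$ and $\xi\ge1$, and put
$$\theta=\frac1{100}\Big(1\wedge\frac1\Delta\min\Big\{\Gamma_\varepsilon(\xi),\sqrt{\frac\xi m}\Big\}\Big).$$
If $\mathcal R_0(\hat\beta)\le e^{-\xi}\theta$, then $\mathcal R_\varepsilon(\hat\beta)\ge\theta/5$.

The proof is in Appendix A.1. Taking $\xi$ large enough that the inner minimum equals $\sqrt\varepsilon$ gives the following.

**Corollary 3.3.** Fix $k$, $\Delta\le1/10$, $\varepsilon>0$ and $m<\infty$. If $\mathcal R_0(\hat\beta_n)\to0$ as $n\to\infty$, then
$$\liminf_{n\to\infty}\mathcal R_\varepsilon(\hat\beta_n)\ge\frac1{500}\Big(1\wedge\frac{\sqrt\varepsilon}\Delta\Big).$$

Lecestre's Theorem 4.15 provides such a clean-data guarantee for calibrated predictors. Corollary 3.3 shows that this guarantee by itself forces the square root in (1).

## 4 Upper bounds

### 4.1 The estimator

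Let $m<\infty$. Denote by $P_n$ the empirical distribution of the target sample, and set $\mu_m=m^{-1}\sum_{j,i}\delta_{Z_{j,i}}$, with $\mu_0=0$. For $m\ge1$ we have $\mathbb E\mu_m=\mu$. Given $\beta,\beta'\in\mathcal W_k$ and $t\in(0,1]$, define
$$s=\frac{p_\beta+p_{\beta'}}2,\qquad u=\frac{p_{\beta'}-p_\beta}{p_{\beta'}+p_\beta},\qquad [u]_t=(-t)\vee(u\wedge t),$$
with $u=0$ where $s=0$. The test statistic is
$$T_t(\beta,\beta')=P_n([u]_t)+\mu_m\big(s\,(u-[u]_t)\big).\tag{4}$$

The clipping follows Huber (1965) and limits the effect of contamination to order $t\varepsilon$. It also creates a bias that depends on the unknown $\mu$. The second term of (4) uses the source sample to estimate only the part that was clipped off, which keeps its variance small. For $t=1$ this term vanishes. What remains is the statistic used by Suresh (2021), a relative of the $\rho$-tests of Baraud and Birgé (2018).

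The clipping level depends on the pair being compared. For $\beta\ne\beta'$, let $\ell$ be the smallest number $2^i$, $i\in\mathbb Z$, with $\ell\ge\|\beta-\beta'\|_1$. Set
$$T(\beta,\beta')=T_t(\beta,\beta'),\qquad t=1\wedge\frac{(\Delta\ell)^2}{2^{10}\varepsilon},\tag{5}$$
with $t=1$ if $\varepsilon=0$, and $T(\beta,\beta)=0$. We combine the tests as in Birgé (2006). Let
$$D(\beta)=\frac1n\vee\sup\{\|\beta'-\beta\|_1:\ T(\beta,\beta')\ge0\},$$
and choose $\hat\beta_\varepsilon$ with $D(\hat\beta_\varepsilon)\le\inf D+1/n$. Only finitely many values of $\ell$ affect $D$, so $D$ is semialgebraic in $\beta$ and the data, and a measurable choice exists.

In this notation, MLLS is any maximizer $\hat\beta_{ML}$ of $P_n(\log p_\beta)$ over $\mathcal W_k$.

### 4.2 Results

For the deviation bounds we weaken the assumption on the target sample.

**Assumption 4.1.** The target sample differs in $N$ positions from an i.i.d. sample of $P_{\beta^*}$, and $\mathbb E e^N\le e^{2n\varepsilon}$.

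This holds in Huber's model, where $N$ is at most a binomial variable with parameters $n$ and $\varepsilon$. It also holds when an adversary who sees all the data replaces at most $n\varepsilon$ target observations.

**Theorem 4.2.** Let $\mu\in\mathscr M_k(\Delta)$, $m<\infty$ and $\xi>0$. Under Assumption 4.1, each of the following holds with probability at least $1-e^{-\xi}$:
$$\|\hat\beta_\varepsilon-\beta^*\|_1\le\frac C\Delta\Big(\sqrt{\frac{k+\xi}n}+\varepsilon+\Gamma_\varepsilon(L_k+\xi)\Big),\tag{6}$$
$$\|\hat\beta_{ML}-\beta^*\|_1\le\frac C\Delta\Big(\sqrt{\frac{k+\xi}n}+\sqrt\varepsilon\Big).\tag{7}$$

Appendix B.1 contains the proof. Together with Theorem 3.1 and a standard minimum distance estimator, it gives our main result, proved in Appendix B.2.

**Theorem 4.3.** Let $\Delta\le1/10$, $m\in\{0,1,\dots,\infty\}$ and $\varepsilon\in[0,1]$. Then
$$c\,\varphi(1)\le\inf_{\hat\beta}\mathcal R_\varepsilon(\hat\beta)\le C\,\varphi(L_k).$$
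Moreover, with universal constants,
$$\mathcal R_\varepsilon(\hat\beta_{ML})\asymp1\wedge\frac{\sqrt{k/n}+\sqrt\varepsilon}{\Delta}.$$

In particular, MLLS is minimax up to a universal constant whenever $m\le\min\{1/(\Delta\sqrt\varepsilon),\,k/\varepsilon\}$.

For fixed $k$ and $\Delta$, the term $\sqrt{k/m}$ can be dropped from the minimum, because $(\varepsilon/m)^{1/3}\le\max\{\varepsilon,m^{-1/2}\}$. The minimax risk then has three regimes.

| Source observations per class | Minimax risk |
|---|---|
| $m\le\varepsilon^{-1/2}$ | $n^{-1/2}+\sqrt\varepsilon$ |
| $\varepsilon^{-1/2}\le m\le\varepsilon^{-2}$ | $n^{-1/2}+(\varepsilon/m)^{1/3}$ |
| $m\ge\varepsilon^{-2}$ | $n^{-1/2}+\varepsilon$ |

Without the predictor, an error of order $m^{-1/2}$ is unavoidable even for $\varepsilon=0$ (compare Vaz et al., 2019). Indeed, take two Bernoulli classes with means $1/4+a$ and $3/4+a$, and let $\beta^*_2=1/2-2a$. The target law does not depend on $a$, and the source sample cannot reliably distinguish $a=0$ from $a=cm^{-1/2}$. This justifies the comparison of $\varepsilon^{1/2}$ with $\varepsilon^{2/3}$ in the introduction.

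### 4.3 Unknown contamination rate

The estimator $\hat\beta_\varepsilon$ uses $\varepsilon$. Adaptation is known to have a cost in contaminated density estimation (Liu and Gao, 2017). Here it has a cost although the estimand is finite-dimensional.

**Corollary 4.4.** For $n\ge2$ and $m<\infty$, there is an estimator $\check\beta$, depending on $\Delta$ but not on $\varepsilon$, such that for all $\varepsilon\in[0,1]$,
$$\mathcal R_\varepsilon(\check\beta)\le\frac C\Delta\Big(\sqrt{\frac{k+\log n}n}+\varepsilon+\Gamma_\varepsilon(L_k+\log n)\Big).$$
The $\log n$ inside $\Gamma_\varepsilon$ cannot be removed in general. Fix $k$ and $\Delta\le1/10$, and let $m=\lceil\sqrt n\rceil$, $\varepsilon=n^{-1/2}$ and $n\to\infty$. Then
$$\inf_{\hat\beta}\mathcal R_\varepsilon(\hat\beta)\asymp n^{-1/3},\qquad \inf_{\hat\beta:\ \mathcal R_0(\hat\beta)\le n^{-2/5}}\mathcal R_\varepsilon(\hat\beta)\asymp\Big(\frac{\log n}n\Big)^{1/3}.$$

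We prove this in Appendix B.3. In the same regime, MLLS has risk of order $n^{-1/4}$.

### 4.4 Approximate calibration

The proof of Theorem 4.2 uses only two properties of the source observations: they are independent, and $\mathbb E\mu_m=\mu$. Suppose that the true class-conditional laws of the score are $\tilde Q_j$, that $\mu=\sum_j\tilde Q_j$ belongs to $\mathscr M_k(\Delta)$, and that $d_{TV}(\tilde Q_j,x_j\cdot\mu)\le\kappa$ for all $j$. By coupling, a Huber-contaminated target sample satisfies Assumption 4.1 at level $\varepsilon+\kappa$. Hence (6) and (7) hold with $\varepsilon+\kappa$ in place of $\varepsilon$, provided $\varepsilon+\kappa\le1$.

## 5 Conclusion

With a calibrated predictor, source data are unnecessary for consistency but necessary for a worst-case contamination error below $\sqrt\varepsilon$. For $\Delta\le1/10$, Theorem 4.3 measures their value at every source sample size, up to a factor $\log(ek)$ in one term. We do not know whether that factor is needed, or whether $\hat\beta_\varepsilon$ can be computed efficiently for large $k$. The constructions behind the square root and the cube root use rare or absent target classes, so faster rates may be possible when all proportions are bounded below.

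## A Proofs of Section 3

We construct distributions $Q_1,\dots,Q_k$ on a finite set, with score $q_j=Q_j/\sum_lQ_l$. The image of $\sum_lQ_l$ under $q$ belongs to $\mathscr M_k(\Delta)$ as soon as $Q_v:=\sum_jv_jQ_j$ satisfies $\|Q_v\|\ge\Delta\|v\|_1$ for all $v$ with zero sum. Within each construction $q$ is the same for all hypotheses. It is therefore enough to bound the risk of estimators that observe points of the finite set.

If $\nu$ is a positive measure of mass at most $\varepsilon$, then $(P+\nu)/(1+\|\nu\|)$ is an $\varepsilon$-contamination of $P$. We use this to make target laws coincide, as in Chen et al. (2018). We also use $\mathrm{KL}\le\chi^2$ and the following form of Assouad's lemma.

**Lemma A.1.** Let $(\mathbb P_\sigma,\beta^\sigma)$, $\sigma\in\{\pm1\}^K$, be hypotheses. Suppose there are $K$ disjoint pairs of coordinates such that $\beta^\sigma$ on the $j$th pair depends only on $\sigma_j$, with its two values at $\ell_1$-distance $a$. If $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le1/2$ whenever $\sigma$ and $\sigma'$ differ in one sign, then every estimator has maximal risk at least $Ka/4$.

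*Proof.* By Pinsker's inequality, neighbouring hypotheses are within total variation distance $1/2$. Their average risk on the pair where they differ is thus at least $a/4$. Average over $\sigma$ and sum over the pairs. ∎

Put $\gamma=5\Delta/2\le1/4$. For $y_1,y_2\ge1$, the number
$$\theta=\frac1{100}\Big(1\wedge\frac1\Delta\min\Big\{\Gamma_\varepsilon(y_1),\sqrt{\frac{y_2}m}\Big\}\Big)\tag{8}$$
satisfies
$$\gamma^2\theta^2\le\frac\varepsilon{1600},\qquad m\gamma^4\theta^3\le\frac{\varepsilon y_1}{25600},\qquad m\gamma^2\theta^2\le\frac{y_2}{1600}.\tag{9}$$

### A.1 Proof of Theorem 3.2

Here $y_1=y_2=\xi$. Let
$$\eta=\gamma\wedge\frac\varepsilon{2\theta},\qquad z=\frac{\gamma\theta}{1-\theta\eta}\le2\gamma\theta\le\frac12 .$$
On three points, define
$$Q_1=\Big(\frac12,\frac12,0\Big),\qquad Q_2=\Big(\frac{1-\eta+\gamma}2,\ \frac{1-\eta-\gamma}2,\ \eta\Big),$$
$$Q_1'=\Big(\frac{1-z}2,\frac{1+z}2,0\Big),\qquad Q_2'=\Big((1-z)\frac{1-\eta+\gamma}2,\ (1+z)\frac{1-\eta-\gamma}2,\ \eta+\gamma z\Big).$$
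For each $j\ge3$, let $Q_j=Q_j'$ be a point mass on a new point. These are probability distributions, and both families have the same score.

*Separation.* The second point shows that $d_{TV}(Q_1,Q_2)\ge\gamma/2$. Let $v$ have zero sum, and put $S=\sum_{j\ge3}|v_j|\ge|v_1+v_2|$. Writing
$$v_1Q_1+v_2Q_2=\frac{v_1-v_2}2(Q_1-Q_2)+\frac{v_1+v_2}2(Q_1+Q_2),$$
we get
$$\|Q_v\|\ge\frac\gamma2|v_1-v_2|-|v_1+v_2|+S\ge\frac\gamma2|v_1-v_2|.$$
Also $\|Q_v\|\ge|v_1+v_2|+S$. Hence $\|v\|_1\le(2/\gamma+1)\|Q_v\|\le\|Q_v\|/\Delta$. The same argument applies to the primed family.

*Target sample.* Take $\beta=(1,0,\dots,0)$ and $\beta'=(1-\theta,\theta,0,\dots,0)$. The mixture $P'=(1-\theta)Q_1'+\theta Q_2'$ gives each of the first two points the mass
$$\tfrac12(1\mp z)(1-\theta\eta\pm\gamma\theta)=\tfrac12(1-\theta\eta)(1-z^2).$$
It gives the third point the mass $\theta(\eta+\gamma z)\le\varepsilon/2+2\gamma^2\theta^2\le\varepsilon$. So $P'$ is the clean target law for $(Q',\beta')$ and an $\varepsilon$-contaminated target law for $(Q,\beta)$. Let $\mathbb P'$ and $\mathbb P$ be the corresponding laws of all the data.

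*Source sample.* We have $\chi^2(Q_1\|Q_1')\le2z^2$ and $\chi^2(Q_2\|Q_2')\le2z^2+\gamma^2z^2/\eta$. Since $\gamma^2/\eta\le1+2\gamma^2\theta/\varepsilon$, (9) gives
$$\log\big(1+\chi^2(\mathbb P\|\mathbb P')\big)\le20m\gamma^2\theta^2+\frac{8m\gamma^4\theta^3}\varepsilon\le\frac\xi2 .$$

We conclude by a change of measure, as in Brown and Low (1996). Let $E=\{\hat\beta_2<\theta/2\}$. On $E$ we have $\|\hat\beta-\beta'\|_1\ge\theta$, so $\mathbb P'(E)\le\mathcal R_0(\hat\beta)/\theta\le e^{-\xi}$. By the Cauchy–Schwarz inequality, $\mathbb P(E)\le e^{-\xi/4}\le4/5$. Outside $E$ we have $\|\hat\beta-\beta\|_1\ge\theta$. Therefore $\mathcal R_\varepsilon(\hat\beta)\ge\theta/5$. ∎

### A.2 Proof of Theorem 3.1

It is enough to prove the bound for each of the three summands of $\varphi(1)$, truncated at $1$.

**The first two terms.** Let $U$ be uniform on $\{1,\dots,k\}$ and $Q_j=(1-\Delta)U+\Delta\delta_j$. Then $\|Q_v\|=\Delta\|v\|_1$ for $v$ with zero sum. This family is the same under all hypotheses, so source data carry no information.

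Put $K=\lfloor k/2\rfloor$ and $h=1\wedge\Delta^{-1}\sqrt{k/(32n)}$. Give the $j$th pair of classes the weights $(1\pm\sigma_jh)/k$, and any remaining class the weight $1/k$. Use no contamination. Every point has target mass at least $1/(2k)$, so neighbouring hypotheses have divergence at most $16n\Delta^2h^2/k\le1/2$. Lemma A.1 gives a risk of at least $Kh/k\ge h/3$.

Next put $h=1\wedge(\varepsilon/\Delta)$, $\beta=(1,0,\dots,0)$ and $\beta'=(1-h,h,0,\dots,0)$. Then $P_\beta+\Delta h\,\delta_2=P_{\beta'}+\Delta h\,\delta_1$, so the two mixtures have a common $\varepsilon$-contamination. The risk is at least $\|\beta-\beta'\|_1/2=h$.

**The third term.** We may assume $\varepsilon>0$ and $m<\infty$. For $k=2$, apply Theorem 3.2 with $\xi=1$. Since $\mathcal R_\varepsilon\ge\mathcal R_0$, we get $\mathcal R_\varepsilon\ge\theta/5$ whether or not its hypothesis holds.

Let $k\ge3$. Define $\theta$ by (8) with $y_1=1$ and $y_2=k$, and put $\eta=\varepsilon/(2\theta)$. If $\eta>\gamma$, then $\theta\le1\wedge(\varepsilon/\Delta)$ and the previous bound suffices. So assume $\eta\le\gamma$, and set
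$$K=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad M=2K\ge\frac k2,\qquad z=\frac{\gamma\theta}{1-\theta+\gamma\theta}\le2\gamma\theta\le\frac12 .$$
By (9), $\gamma z\le\eta/2$.

For $\sigma\in\{\pm1\}^K$, let $\tau_{2j-1}=\sigma_j$ and $\tau_{2j}=-\sigma_j$. On the points $o,a_1,\dots,a_M,b_1,\dots,b_M$, define for $i\le M$
$$Q^\sigma_k(a_i)=\frac{1-\tau_iz}M,$$
$$Q^\sigma_i(a_i)=\gamma(1-\tau_iz),\qquad Q^\sigma_i(b_i)=\eta+\tau_i\gamma z,\qquad Q^\sigma_i(o)=1-\gamma-\eta,$$
all other masses being zero. Let $\beta^\sigma_k=1-\theta$ and $\beta_i^\sigma=\theta(1+\tau_i)/M$. If one class remains, give it weight zero and a point mass on a new point. The score does not depend on $\sigma$.

*Separation.* Let $v$ have zero sum, and let $v_*$ be its coordinate on the remaining class, or $0$ if there is none. Since $1-\tau_iz\ge1/2$ and $1-\gamma-\eta\ge1/2$,
$$\begin{aligned}2\|Q^\sigma_v\|&\ge\sum_{i\le M}\Big|\frac{v_k}M+\gamma v_i\Big|+\Big|\sum_{i\le M}v_i\Big|+2|v_*|\\&\ge\sum_{i\le M}\Big|\frac{v_k}M+\gamma v_i\Big|+|v_k|+|v_*|.\end{aligned}$$
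The last expression is at least $\gamma\sum_{i\le M}|v_i|$, and at least $|v_k|+|v_*|$. Hence $\|v\|_1\le(2/\gamma+2)\|Q^\sigma_v\|\le\|Q^\sigma_v\|/\Delta$.

*Target sample.* The clean target law $P^\sigma$ satisfies
$$P^\sigma(a_i)=\frac{(1-\theta+\gamma\theta)(1-z^2)}M,\qquad P^\sigma(o)=\theta(1-\gamma-\eta),$$
$$P^\sigma(b_i)=\frac{\theta(\eta+\gamma z)}K\,\mathbf 1\{\tau_i=1\}.$$
Add the mass $\theta(\eta+\gamma z)/K$ to each of the $K$ points $b_i$ with $\tau_i=-1$, and normalize. The total added mass is at most $3\varepsilon/4$, and the resulting law does not depend on $\sigma$.

*Source sample.* Changing one sign changes $Q_k^\sigma$ by at most $16z^2/M$ in $\chi^2$-divergence. It changes two other classes, each by at most $8\gamma z^2+8\gamma^2z^2/\eta\le16\gamma^2z^2/\eta$. By (9), neighbouring hypotheses have Kullback–Leibler divergence at most
$$\frac{128\,m\gamma^2\theta^2}k+\frac{256\,m\gamma^4\theta^3}\varepsilon\le\frac12 .$$
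Lemma A.1 with $a=2\theta/K$ gives a risk of at least $\theta/2$. ∎

## B Proofs of Section 4

Fix $\mu$ and $\beta^*$, and write $p=p_{\beta^*}$ and $P=P_{\beta^*}$. Let $P_n^\circ$ be the empirical distribution of the clean sample in Assumption 4.1. For the pair $(\beta^*,\beta^*+v)$ and a level $t$, set
$$\phi_v=[u]_t,\qquad w_v=s(u-[u]_t),\qquad A(v)=\mu(s\,u\,[u]_t).$$

Since $p=s(1-u)$ and $\mu(su)=\mu(\langle v,x\rangle)/2=0$, we have
$$P(\phi_v)+\mu(w_v)=-A(v).\tag{10}$$
Using (3), splitting at $|u|=t$ and applying the Cauchy–Schwarz inequality with $\mu(s)=1$,
$$\Delta\|v\|_1\le2\mu(s|u|)\le2\sqrt{A(v)}+2A(v)/t.\tag{11}$$
Since $p\le2s$, $|w_v|\le s|u|\mathbf 1\{|u|>t\}$ and $2s|u|=|\langle v,x\rangle|$,
$$P(\phi_v^2)\le2A(v),\qquad\mu(|w_v|)\le A(v)/t,\qquad|w_v|\le\|v\|_1 .\tag{12}$$

The fluctuations are controlled by the next lemma, which is proved in Appendix C.

**Lemma B.1.** Let $t\in(0,1]$ and $\ell,r,y>0$, and put
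$$V=\{v:\ \beta^*+v\in\mathcal W_k,\ \|v\|_1\le\ell,\ A(v)\le r\}.$$
Each of the following holds with probability at least $1-e^{-y}$, the second for $m\ge1$:
$$\sup_{v\in V}|(P_n^\circ-P)\phi_v|\le C\Big(\sqrt{\frac{r(k+y)}n}+\frac{k+y}n\Big),$$
$$\sup_{v\in V}|(\mu_m-\mu)w_v|\le C\Big(\sqrt{\frac{r\ell(L_k+y)}{tm}}+\frac{\ell(L_k+y)}m\Big).$$

### B.1 Proof of Theorem 4.2

It suffices to treat $\xi\ge1$ with failure probability $2e^{-\xi}$, and then replace $\xi$ by $\xi+1$. For a large universal constant $C_0\ge2^{10}$, put
$$\omega=\Big(\sqrt{\frac{k+\xi}n}+\varepsilon+\Gamma_\varepsilon(L_k+\xi)\Big)^2,\qquad d_0=C_0\sqrt\omega .$$
We show that, with probability at least $1-2e^{-\xi}$,
$$T(\beta^*,\beta')<0\quad\text{for all }\beta'\in\mathcal W_k\text{ with }\Delta\|\beta'-\beta^*\|_1\ge d_0.\tag{13}$$

Fix a power of two $\ell\le2$ with $d:=\Delta\ell\ge d_0$, and let $t$ be given by (5). Consider the vectors $v=\beta'-\beta^*$ with $\ell/2<\|v\|_1\le\ell$.

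*Mean.* Since $2^{10}\varepsilon\le d\le2$, we have $t\ge d/2$. By (11), either $\sqrt{A(v)}\ge d/8$ or $A(v)\ge td/8$. In both cases $A(v)\ge d^2/64$.

*Contamination.* By Markov's inequality, $N\le2n\varepsilon+\xi$ with probability at least $1-e^{-\xi}$. This event does not depend on $\ell$. On it,
$$|(P_n-P_n^\circ)\phi_v|\le\frac{2tN}n\le4t\varepsilon+\frac{2\xi}n\le\frac{d^2}{128}\le\frac{A(v)}2.\tag{14}$$

*Fluctuations.* Let $\Xi(v)=(P_n^\circ-P)\phi_v+(\mu_m-\mu)w_v$. We have $(k+\xi)/n\le\omega$. If $t=1$, then $w_v=0$. If $t<1$, then $d_0<32\sqrt\varepsilon$. In that case $m\ge1$ and $\Gamma_\varepsilon(L_k+\xi)$ equals its cube-root term, so
$$\frac{\ell(L_k+\xi)}{tm}=\frac{2^{10}}d\cdot\frac{\varepsilon(L_k+\xi)}{m\Delta}\le\frac{2^{10}\omega^{3/2}}{d_0}\le\omega .$$

Apply Lemma B.1 with $r=2^id^2/64$, $i\ge1$, and $y=\xi\sqrt{r/\omega}$. Note that $r/\omega\ge C_0^2/32$. The quantity $(k+y)/n$ is at most $\sqrt{r\omega}$, and so is $\ell(L_k+y)/(tm)$ when $t<1$. With probability at least $1-2e^{-y}$, we therefore have
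$$\sup_{v\in V}|\Xi(v)|\le Cr(\omega/r)^{1/4}<r/4,$$
provided $C_0$ is large. Each $v$ under consideration has $A(v)\in[r/2,r]$ for one of these values of $r$, and then $|\Xi(v)|<A(v)/2$. The failure probabilities, summed over $i$ and over the admissible $\ell$, total at most
$$2\sum_{j\ge0}\sum_{i\ge1}\exp\big(-\xi\,2^{j+i/2}C_0/8\big)\le e^{-\xi}.$$

By (10) and (14), $T(\beta^*,\beta^*+v)\le-A(v)+|\Xi(v)|+A(v)/2<0$. This proves (13).

*Proof of (6).* The statistic $T$ is antisymmetric, so $\|\beta-\beta'\|_1\le D(\beta)\vee D(\beta')$ for all $\beta,\beta'$. On the event (13),
$$\|\hat\beta_\varepsilon-\beta^*\|_1\le D(\beta^*)+\frac1n\le\frac{d_0}\Delta+\frac2n .$$

*Proof of (7).* The log-likelihood is upper semicontinuous and is finite at the uniform vector. Hence $\hat\beta_{ML}$ exists and $p_{\hat\beta_{ML}}(X_i)>0$ for all $i$. Differentiating in the direction of $\beta^*$ gives $P_n(p/p_{\hat\beta_{ML}})\le1$. Since $(a-1)/(a+1)\le(a-1)/2$ for $a\ge0$, we get $T_1(\hat\beta_{ML},\beta^*)\le0$, that is, $T_1(\beta^*,\hat\beta_{ML})\ge0$.

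Now apply (13) with $m=0$. Every pair covered by (13) then has $t=1$, so $\Delta\|\hat\beta_{ML}-\beta^*\|_1<d_0$. ∎

### B.2 Proof of Theorem 4.3

The minimax lower bound is Theorem 3.1. MLLS uses no source information, so it obeys that bound with $m=0$. Integrating (7) over $\xi$ gives the matching upper bound for MLLS.

Integrating (6) gives, for $m<\infty$,
$$\mathcal R_\varepsilon(\hat\beta_\varepsilon)\le\frac C\Delta\Big(\sqrt{\frac kn}+\varepsilon+\Gamma_\varepsilon(L_k)\Big).$$

For $1\le m\le\infty$, consider also a minimum distance estimator in the style of Yatracos (1985). Let $\mathcal H$ be the class of sets $\{x:\langle v,x\rangle>0\}$, which has VC dimension at most $k$, and write $\|\nu\|_{\mathcal H}=\sup_{H\in\mathcal H}|\nu(H)|$. Let $\hat Q_j$ be the empirical distribution of class $j$, or $Q_j$ itself if $m=\infty$. Let $\tilde\beta$ minimize $\|P_n-\sum_j\beta_j\hat Q_j\|_{\mathcal H}$ over $\mathcal W_k$. By (3) and the triangle inequality,
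$$\Delta\|\tilde\beta-\beta^*\|_1\le2\|P_{\tilde\beta}-P\|_{\mathcal H}\le4\|P_n-P\|_{\mathcal H}+4\max_j\|\hat Q_j-Q_j\|_{\mathcal H}.$$

For an i.i.d. sample of size $n'$, the deviation of the empirical distribution over $\mathcal H$ is at most $C\sqrt{(k+y)/n'}$ with probability at least $1-e^{-y}$ (Devroye and Lugosi, 2001, Chapters 2–4). With a union bound over $j$, this gives
$$\mathcal R_\varepsilon(\tilde\beta)\le\frac C\Delta\Big(\sqrt{\frac kn}+\varepsilon+\sqrt{\frac km}\Big).$$
We use whichever estimator has the smaller bound. Since the loss never exceeds $2$, its risk is at most $C\varphi(L_k)$. ∎

### B.3 Proof of Corollary 4.4

We use the method of Lepski (1990). Let $\varepsilon_j=2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$. Let $B_j$ be the closed $\ell_1$-ball in $\mathcal W_k$ centred at $\hat\beta_{\varepsilon_j}$, whose radius is the right side of (6) at level $\varepsilon_j$ with $\xi=2\log n$. Choose $\check\beta\in B_0\cap\dots\cap B_J$, where $J$ is the largest index for which this intersection is nonempty.

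Let $j_*$ be the largest index with $\varepsilon_{j_*}\ge\varepsilon$. There are at most $n$ levels, so with probability at least $1-1/n$ we have $\beta^*\in B_j$ for all $j\le j_*$. Then $J\ge j_*$, and both $\check\beta$ and $\beta^*$ lie in $B_{j_*}$. Either $\varepsilon_{j_*}\le2\varepsilon$ or $\varepsilon_{j_*}\le1/n$, and the first claim follows in both cases.

Now let $m=\lceil\sqrt n\rceil$ and $\varepsilon=n^{-1/2}$. The unconstrained rate comes from Theorem 4.3. For large $n$, the estimator $\check\beta$ satisfies $\mathcal R_0(\check\beta)\le n^{-2/5}$ and gives the constrained upper bound. For the constrained lower bound, apply Theorem 3.2 with $\xi=(\log n)/20$. Then $\theta\asymp(\log n/n)^{1/3}$, and $e^{-\xi}\theta\ge n^{-2/5}$ for large $n$ because $1/20+1/3<2/5$. ∎

## C Auxiliary results

This appendix proves Lemma B.1. For each $x$, both $\phi_v(x)$ and $w_v(x)$ are continuous as $\beta^*+v$ ranges over the relative interior of any face of $\mathcal W_k$. All suprema may therefore be taken over a countable subset of $V$.

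We use symmetrization, the contraction principle and Dudley's entropy bound (Ledoux and Talagrand, 1991). We also use Talagrand's inequality in the following form (Massart, 2000). Let $(h_i(v))_v$ be independent centred processes on a countable index set, with $|h_i(v)|\le b$ and $\sup_v\sum_i\mathrm{Var}\,h_i(v)\le\varsigma^2$. Then $W=\sup_v|\sum_ih_i(v)|$ satisfies
$$W\le2\,\mathbb EW+C(\varsigma\sqrt y+by)$$
with probability at least $1-e^{-y}$.

By (12), we can take $(\varsigma^2,b)=(2r/n,\,2/n)$ for the target process and $(\varsigma^2,b)=(r\ell/(tm),\,2\ell/m)$ for the source process. By symmetrization, it remains to bound the two Rademacher averages. Below, the variables $\zeta$ are independent uniform signs.

### C.1 The target process

We show that $G:=\mathbb E\sup_{V}|n^{-1}\sum_i\zeta_i\phi_v(X_i^\circ)|$ is at most $C(\sqrt{rk/n}+k/n)$, where the $X_i^\circ$ form the clean sample. As in Compton et al. (2026, Theorem 2), the logarithm is avoided by a volume comparison inside a convex set. Here the comparison has to be made in the empirical metric.

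On $\{p>0\}$, put $g_v=\langle v,x\rangle/p$ for $v\in\mathbb R^k$. For $v\in V$ we have $g_v\ge-1$ and $u=g_v/(2+g_v)$. Let $H(a)=a^2$ for $|a|\le t$ and $H(a)=2t|a|-t^2$ otherwise. This function is even and convex, and
$$a^2\wedge t^2\le H(a)\le2|a|(|a|\wedge t).$$
The map $a\mapsto a/(2+a)$ is $2$-Lipschitz on $[-1,\infty)$, so for $v,v'\in V$,
$$(\phi_v-\phi_{v'})^2\le4H(g_{v-v'}).\tag{15}$$
For $v\in V$ we also have $|g_v|\wedge1\le3|u|$ and $p|g_v|=2s|u|$. Hence $P(H(g_v))\le12A(v)$, and $V$ is contained in
$$B=\{v\in\mathbb R^k:\ \|v\|_1\le2,\ P(H(g_v))\le12r\}.$$
The set $B$ is bounded, convex and symmetric. It has nonempty interior because $P(H(g_v))\le2\|v\|_1$.

Let $Y$ be the average of $P_n^\circ(H(g_v))$ over $v$ uniform in $B$, so that $\mathbb EY\le12r$. The random set
$$\hat B=\{v\in B:\ P_n^\circ(H(g_v))\le2Y\}$$
is convex and symmetric. By Markov's inequality, it has at least half the volume of $B$.

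For $\lambda\in(0,1]$, take a maximal subset of $V$ whose pairwise differences lie outside $\lambda\hat B$. The translates of $(\lambda/2)\hat B$ by its points are disjoint and contained in $(3/2)B$, so it has at most $2(3/\lambda)^k$ points. By maximality, (15) and the inequality $H(\lambda a)\le\lambda H(a)$, these points give a cover of $\{\phi_v:v\in V\}$ in $L_2(P_n^\circ)$ of radius $\sqrt{8\lambda Y}$.

Put $S=8Y+\sup_VP_n^\circ(\phi_v^2)$. By Dudley's bound, the Rademacher average given the sample is at most
$$C\sqrt{\frac Sn}\int_0^1\sqrt{k\log(6/a^2)}\,da\le C\sqrt{\frac{Sk}n}.$$
Symmetrization, contraction and (12) give $\mathbb E\sup_VP_n^\circ(\phi_v^2)\le2r+8G$. Thus $G\le C\sqrt{(98r+8G)k/n}$, and solving for $G$ gives the claim.

### C.2 The source process

Now let $G=\mathbb E\sup_V|m^{-1}\sum_{j,i}\zeta_{j,i}w_v(Z_{j,i})|$ and $S=\sup_V\mu_m(|w_v|)$. With $a=\langle v,x\rangle$, we can write
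$$w_v=\Big(\frac{1-t}2a-tp\Big)_+-\Big(-\frac{1+t}2a-tp\Big)_+ .$$
This is a $1$-Lipschitz function of $a$. Since $x\in\mathcal W_k$, it follows that $|w_v-w_{v'}|\le\|v-v'\|_\infty$. Given the sample, the Rademacher process is therefore sub-Gaussian for a metric whose square is
$$\frac1m\,\mu_m\big((w_v-w_{v'})^2\big)\le\frac{2S}m\|v-v'\|_\infty .$$

For $i\ge0$, round each coordinate of $2^iv/\ell$ toward zero. The result is an integer vector of $\ell_1$-norm at most $2^i$. This partitions $V$ into at most
$$N_i=\min\big\{(2k+1)^{2^i},\,(2^{i+1}+1)^k\big\}$$
cells of $\ell_\infty$-diameter at most $2^{1-i}\ell$. Since $0\in V$ and $w_0=0$, Dudley's bound shows that the Rademacher average given the sample is at most
$$C\sqrt{\frac{\ell S}m}\sum_{i\ge0}\sqrt{2^{-i}\log N_i}\le C\sqrt{\frac{\ell SL_k}m}.$$
For the last inequality, each of the at most $1+\log_2k$ terms with $2^i\le k$ is bounded by $\sqrt{\log(2k+1)}$, and the remaining terms sum to at most $C\sqrt{\log(ek)}$.

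Symmetrization, contraction and (12) give $\mathbb ES\le r/t+4G$. Hence $G\le C\sqrt{(r/t+4G)\,\ell L_k/m}$, and so
$$G\le C\Big(\sqrt{\frac{r\ell L_k}{tm}}+\frac{\ell L_k}m\Big).$$
This completes the proof of Lemma B.1. ∎
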